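# Sharp Error Bounds at Every Confidence Level for Ridge Regression with Fake Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Overparameterized models can generalize well even when many of their features are fake, that is, unrelated to the data. Hellkvist, Özçelikkale and Ahlén gave a high-probability upper bound on the generalization error of ridge regression with fake and missing Gaussian features. In the same setting, we give a bound $U(t)$, defined by an optimization over three scalars, that is exceeded with probability between $e^{-t}/K(t)$ and $K(t)e^{-t}$. This holds in finite dimensions, for every positive ridge parameter and every $t\ge0$. The factor $K(t)$ is polynomial in $t$, and it can be chosen independently of all problem parameters once the ridge parameter is at least one. We also find an explicit rate at which fake features can be exchanged for ridge regularization so that the bound strictly decreases at all confidence levels simultaneously.

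## I. Introduction

The error of an unregularized regression model typically peaks when the number of parameters reaches the number of samples, and may decrease again beyond this point [1], [2], [3]. As a result, *fake features*, which appear in the model but play no role in generating the data, can improve predictions by acting as a regularizer [4], [5]. Hellkvist, Özçelikkale and Ahlén [6] studied how this effect interacts with ridge regularization. Their main theorem bounds the generalization error with high probability, using the extreme singular values of the feature matrix.

The typical error of ridge regression is now well understood, also for feature distributions more general than those in [6]. Its high-dimensional limit is known [3], [7], [8]. Finite-sample bounds are given in [9], and finite-sample approximations with the correct leading constant in [10], [11], [12]. These results control the probability of a deviation from the typical value, but do not determine it.

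Rare errors have mainly been studied asymptotically. Zhu and Lu [13] derive large deviations for the risk averaged over the training noise and the unknown coefficients, which is a function of the spectrum alone. Bartolucci et al. [14] compute large deviations of the training loss by the replica method. Closest to our approach, Asgari, Montanari and Saeed [15] use the Kac–Rice formula to obtain exponential deviation bounds for general empirical risk minimizers (see also [16]). Their bounds are one-sided, concern proportionally growing dimensions, and have an $o(n)$ error in the exponent.

**Contributions:** Our main result, Theorem 1, determines the upper tail of the generalization error in the model of [6] up to a logarithmic term in the exponent. It is non-asymptotic and covers all confidence levels, all aspect ratios and all signal-to-noise ratios. To our knowledge, matching bounds of this kind were not previously available for ridge regression. Theorem 2 then compares the two forms of regularization at every confidence level.

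## II. Problem Statement

### A. Data generation

As in [6], the $n$ observations are
$$
\mathbf y=\mathbf A_S\mathbf x_S+\mathbf A_C\mathbf x_C+\mathbf v .
$$
The vectors $\mathbf x_S\in\mathbb R^{p_S}$ and $\mathbf x_C\in\mathbb R^{p_C}$ are fixed. The matrices $\mathbf A_S,\mathbf A_C$ have i.i.d. $\mathcal N(0,1)$ entries, $\mathbf v\sim\mathcal N(0,\sigma_v^2\mathbf I)$, and the three are independent.

### B. Misspecified model

The fitted model omits the *missing features* $\mathbf A_C$ and includes an independent standard Gaussian matrix $\mathbf A_F\in\mathbb R^{n\times p_F}$ of fake features. With $\bar{\mathbf A}=[\mathbf A_F,\mathbf A_S]$, $\bar p=p_F+p_S$ and $\lambda>0$, the ridge estimate is
$$
\hat{\mathbf w}=(\bar{\mathbf A}^{\mathrm T}\bar{\mathbf A}+\lambda\mathbf I)^{-1}\bar{\mathbf A}^{\mathrm T}\mathbf y .
$$

### C. Generalization error

Put $\mathbf b=(\mathbf 0,\mathbf x_S)\in\mathbb R^{\bar p}$ and
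$$
\beta=\|\mathbf x_S\|,\qquad \omega=\sqrt{\|\mathbf x_C\|^2+\sigma_v^2},\qquad m=\bar p-1 .
$$
The mean squared prediction error on a new sample is
$$
J_y=\|\hat{\mathbf w}-\mathbf b\|^2+\omega^2 .
$$
Probabilities refer to the whole training set, including its noise. We assume $n,m\ge1$ and $(\beta,\omega)\ne(0,0)$.

**Remark 1** (Distance from the interpolation threshold). We measure the distance from the unregularized square problem by
$$
\Delta=\sqrt{(n-m)^2+2\lambda(n+m)+\lambda^2},\qquad
\delta=\tfrac12\big(\Delta+\lambda-|n-m|\big).
$$
We always have $\lambda\le\delta\le\Delta$. If $n=m$, then $\delta\ge\sqrt{n\lambda}$.

## III. Generalization Error Bound

For $\tau,\rho>0$ and $\gamma\in\mathbb R$, write
$$
T=\tau+\lambda,\qquad R=\rho+\lambda,\qquad S=\tau+\rho+\lambda ,
$$
and define
$$
\mathcal J(\tau,\rho,\gamma)=\frac{TR}{\lambda S}\left[\omega^2+\Big(\frac{\lambda\beta}{T}+\omega\gamma\sqrt{\frac{\tau}{TS}}\Big)^2\right],\tag{1}
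$$
$$
\Phi(\tau,\rho,\gamma)=\frac12\Big[\gamma^2+\tau+\rho+n\log\frac R\tau+m\log\frac T\rho\Big]-\Phi_0 .\tag{2}
$$
The constant $\Phi_0$ is chosen so that $\min\Phi=0$. As shown in Appendix A, $\Phi$ is strictly convex in $(\log\tau,\log\rho,\gamma)$, has compact sublevel sets, and is minimized at $\gamma=0$ and
$$
\tau_0=\tfrac12(\Delta+n-m-\lambda),\qquad \rho_0=\tfrac12(\Delta+m-n-\lambda).
$$
Let $T_0,R_0,J_0$ be the values of $T,R,\mathcal J$ at this point. The value of $S$ there is $\Delta$. For $t\ge0$, set
$$
L(t)=\min_{\Phi\le t}\mathcal J,\qquad U(t)=\max_{\Phi\le t}\mathcal J .
$$

**Theorem 1.** *There is an absolute constant $C$ such that, with*
$$
K(t)=(2+t+1/\delta)^C,\tag{3}
$$
*the following hold for every $\lambda>0$ and $t\ge0$:*
$$
\mathbb P\big(L(t)\le J_y\le U(t)\big)\ge1-K(t)e^{-t},\tag{4}
$$
$$
\mathbb P\big(J_y>U(t)\big)\ge e^{-t}/K(t).\tag{5}
$$
*If $\Delta\ge C$, both statements also hold with*
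$$
K(t)=(2+t)^Ce^{Ct/\Delta}.\tag{6}
$$

The proof is in Appendix A. The following consequences are proved in Appendix B.

**Corollary 1.**

(a) *With $\ell=2\sqrt{t/\Delta}+2t/\Delta$,*
$$
J_0e^{-7\ell}\le L(t)\le U(t)\le J_0e^{7\ell},\qquad 
J_0=\frac{T_0R_0}{\lambda\Delta}\Big(\omega^2+\frac{\lambda^2\beta^2}{T_0^2}\Big).
$$

(b) *Let $(n,m,\lambda)=j\,(n_1,m_1,\lambda_1)$ with $\beta,\omega$ fixed, and let $U_1$ be the bound for $j=1$. For each fixed $t\ge0$, as $j\to\infty$,*
$$
\log\mathbb P\big(J_y>U_1(t)\big)=-jt+O(\log j).
$$

(c) *For fixed problem parameters with $\omega>0$,*
$$
\lim_{r\to\infty}\frac1r\log\mathbb P(J_y>r)=-\frac{2\lambda}{\omega^2}.
$$

We draw three conclusions.

1) *The bound is optimal up to the factor $K$.* By (5), any $B$ with $\mathbb P(J_y\ge B)<e^{-t}/K(t)$ satisfies $B>U(t)$. When $\delta\ge1$,
$$
\big|\log\mathbb P(J_y>U(t))+t\big|\le C\log(3+t)\qquad\text{for all }t\ge0 .
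$$
This covers every $\lambda\ge1$, and every $\lambda\ge1/n$ when $n=m$.

2) *Both forms of regularization make the error concentrate.* Increasing $\lambda$ increases $\Delta$, and so does adding fake features when $m\ge n$. For large $\Delta$, the error is close to $J_0$, however small $\lambda$ is. Here $J_0$ is the known asymptotic formula [3], [7], [8], evaluated at dimension $m$.

3) *Only the ridge parameter controls the decay rate of very large errors.* The limit in Corollary 1(c) does not depend on $p_F$.

The next result quantifies the trade-off between the two regularizers.

**Theorem 2.** *Let $1\le k\le\min(p_F,m-1)$. Remove $k$ fake features and increase the ridge parameter to*
$$
\lambda'=\lambda+k\lambda/T_0 .
$$
*Let $J_y'$ and $U'$ refer to the new problem, and let $K$ be as in Theorem 1 for the original one. Then, for every $t\ge0$,*
$$
U'(t)<U(t),\qquad 
\mathbb P\big(J'_y>U(t)\big)\le K(t)^2\,\mathbb P\big(J_y>U(t)\big).
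$$

The proof is in Appendix C. The exchange rate $\lambda/T_0$ does not depend on $t$, $\beta$ or $\omega$. Theorem 2 also implies that $\inf_{\lambda>0}U(t)$ is nondecreasing in $p_F$ for every $t$.

**Remark 2.** At $n=\bar p$, the bound in [6, Theorem 1] is at least $4\omega^2n^2/\lambda^2$. For $1/n\ll\lambda\ll n$, the corresponding term in $J_0$ is asymptotic to $\frac12\omega^2\sqrt{n/\lambda}$. The approximations in [10], [11], [12] apply to more general features than ours, whereas Theorem 1 identifies the probability of exceeding each level $U(t)$. By Corollary 1(b), upper deviations of $J_y$ occur at exponential speed $n$, in contrast with the speed $n^2$ of the noise-averaged ridge risk in [13]. Theorem 2 is an all-confidence counterpart of comparisons of mean or limiting risks such as [4], [17], [18]. The idea of holding the effective regularization fixed appears in [18].

## IV. Numerical Results

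The table evaluates the closed-form expressions above, without simulation, for the parameters used in [6]: $n=200$, $p_S=100$, $\beta^2=100$ and $\omega^2=200$. Each row follows from the previous one by the exchange in Theorem 2, whose rate here is $\lambda/T_0=1/2$. The last column is the smallest value that the bound of [6] takes over its confidence parameters.

| $p_F$ | $\lambda$ | $\Delta$ | $\delta$ | $J_0=U(0)$ | Bound of [6] |
|---|---|---|---|---|---|
| 281 | 10 | 210 | 20 | 428.6 | $3.0\times10^4$ |
| 101 | 100 | 300 | 200 | 300.0 | $3.5\times10^3$ |
| 1 | 150 | 350 | 200 | 257.1 | $7.1\times10^2$ |

By Theorem 2, the ordering of the three values of $U(0)$ persists for every $t$.

## V. Conclusions

We have determined the upper tail of the generalization error of ridge regression with fake features, in finite dimensions and up to a polynomial factor. Exchanging fake features for ridge regularization lowers the resulting bound at every confidence level.

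We have not computed the constant $C$, and the matching lower bound concerns only the upper tail. When $|n-m|<C$ and $n\lambda\to0$, only (3) applies, and this factor grows polynomially in $1/\delta$. Correlated and non-Gaussian features are not covered.

## Appendix

### A. Proof of Theorem 1

We show that $J_y$ has the law of $\mathcal J$ under a density proportional to $e^{-\Phi}W$, and that the weight $W$ varies slowly compared with $e^{-\Phi}$. We repeatedly use the identities
$$
\tau_0R_0=n\lambda,\quad \rho_0T_0=m\lambda,\quad T_0+R_0=\Delta+\lambda,\quad \min(T_0,R_0)=\delta,\tag{7}
$$
and the inequality $\max(T_0,R_0)\le\Delta$.

#### 1) The function $\Phi$

Write $\Phi=f_1+f_2+\gamma^2/2$, where $f_1$ is $\frac12(\tau-n\log\tau+m\log T)$ minus its value at $\tau_0$. The function $f_2$ is obtained by exchanging $(n,\tau,T)$ with $(m,\rho,R)$. Differentiating with respect to $\log\tau$ gives
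$$
f_1'=\frac12\Big(\tau-n+\frac{m\tau}T\Big)=\frac{(\tau-\tau_0)(\tau+R_0)}{2T},\qquad
f_1''=\frac12\Big(\tau+\frac{m\lambda\tau}{T^2}\Big).\tag{8}
$$
Thus $f_1$ is strictly convex in $\log\tau$ and minimized at $\tau_0$. Also $|f_1'''|\le f_1''$, since the logarithmic derivative of $\tau/T^2$ is $1-2\tau/T\in[-1,1]$. This is self-concordance in the sense of Bach [19]. The same statements hold for $f_2$.

Let $\nu_i^{-2}$ be the value of $f_i''$ at its minimizer, and introduce the coordinates
$$
\xi_1=\nu_1^{-1}\log(\tau/\tau_0),\qquad \xi_2=\nu_2^{-1}\log(\rho/\rho_0),\qquad \xi_3=\gamma .
$$

**Lemma 1.** *For $i=1,2$,*
$$
\nu_i^2\le2+\frac2\Delta,\qquad |\xi_i|\le\sqrt{2f_i}+\nu_if_i,\qquad 
\Big|\frac{df_i}{d\xi_i}\Big|\le\sqrt{2f_i}+2\nu_if_i .\tag{9}
$$
*On $\{\Phi\le t\}$, both $a=\log(T/T_0)$ and $a=\log(R/R_0)$ satisfy*
$$
e^{|a|}\le2+2t/\delta,\qquad |a|\le2\sqrt{t/\Delta}+2t/\Delta\le 1+3t/\Delta.\tag{10}
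$$

*Proof.* By symmetry it suffices to treat $f=f_1$. From (7) and (8),
$$
\nu_1^2=\frac{2T_0}{\tau_0\Delta}=\frac{2(1+R_0/n)}{\Delta}\le2+\frac2\Delta .
$$
Let $\varphi(a)=e^a-1-a$. We use the elementary bounds $\varphi(a)\ge\varphi(-|a|)\ge a^2/(2+|a|)$.

As a function of $\xi_1$, $f$ satisfies $f(0)=f'(0)=0$, $f''(0)=1$ and $|f'''|\le\nu_1f''$. Hence
$$
e^{-\nu_1|\xi_1|}\le f''\le1+\nu_1|f'| .
$$
Integrating the left inequality twice gives $f\ge\xi_1^2/(2+\nu_1|\xi_1|)$. Multiplying the right inequality by $|f'|$, which increases away from zero, and integrating gives $f'^2/2\le(1+\nu_1|f'|)f$. These two quadratic inequalities yield (9).

For $a=\log(T/T_0)$, (8) gives
$$
2\Big|\frac{df}{da}\Big|=|T-T_0|\Big(1+\frac{R_0}\tau\Big)\ge T_0|e^a-1|+R_0|1-e^{-a}| .
$$
Therefore $2f\ge T_0\varphi(a)+R_0\varphi(-a)$. The right side is at least $\delta(e^{|a|}-2)$ and at least $\Delta a^2/(2+|a|)$. This proves (10). ∎

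#### 2) Two auxiliary constants

For a polynomial $g(\theta)$, let $\mathcal Lg=(1+\partial_\theta)^{n-1}g\,|_{\theta=0}$. Then $\mathcal L1=1$ and $\mathcal L\theta^j=(n-1)(n-2)\cdots(n-j)\ge0$. Define
$$
P_k=\mathcal L(\lambda+\theta)^k>0,\qquad 
c_k=\frac{\mathcal L[\theta(\lambda+\theta)^k]}{P_k}=\frac{P_{k+1}}{P_k}-\lambda\ge0 .
$$

**Lemma 2.** *For $k\in\{m-1,m\}$,*
$$
1\le\frac{T_0}{\lambda+c_k}\le1+\frac2{\max(\delta,\Delta-2)} .
$$

*Proof.* We first use Laguerre's classical argument to show that $c_k$ is nonincreasing. We have $P_k=F^{(k)}(0)$ for $F(z)=e^{\lambda z}(1+z)^{n-1}$. By Rolle's theorem, $F^{(k)}$ is $e^{\lambda z}$ times a polynomial with only real roots. Hence $(\log F^{(k)})''(0)\le0$, that is, $P_kP_{k+2}\le P_{k+1}^2$.

Next, $\mathcal L[\theta g]=(n-1)\mathcal Lg-\mathcal L[\theta g']$, as one checks on monomials. With the increasing function $\pi(c)=c/(\lambda+c)$, this gives
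$$
c_0=n-1,\qquad c_k=n-1-k\,\pi(c_{k-1}).
$$
Monotonicity now yields $c_{m-1}+(m-1)\pi(c_{m-1})\le n-1$ and $c_m+(m+1)\pi(c_m)\ge n-1$. Since $0\le\pi\le1$,
$$
c_{m-1}+m\pi(c_{m-1})\le n,\qquad c_m+m\pi(c_m)\ge n-2 .
$$
By (8), $\tau_0+m\pi(\tau_0)=n$. The first inequality therefore gives $c_m\le c_{m-1}\le\tau_0$. The second, together with $m\lambda=\rho_0T_0$, gives
$$
(\tau_0-c_m)\,\frac{\lambda+c_m+\rho_0}{\lambda+c_m}\le2 .
$$
In particular $\tau_0-c_m\le2$, so $\lambda+c_m+\rho_0\ge\max(R_0,\Delta-2)$. Substituting this back proves the claim. ∎

#### 3) Reduction to three variables

Put $\bar d=\lambda\beta/T$ and $d=\bar d+\omega\gamma\sqrt{\tau/(TS)}$, and define
$$
W=\sqrt{\frac S{RT^3}}\;\frac{\omega^2B_1+\bar d^{\,2}B_2}{\omega^2+d^2},\qquad
B_1=R+c_m+\frac{\gamma^2R}S,\qquad B_2=\frac{T(R+c_{m-1})}{\lambda+c_{m-1}} .\tag{11}
$$

**Lemma 3.** *Let $\omega>0$. Then $J_y$ has the law of $\mathcal J(\tau,\rho,\gamma)$, where $(\log\tau,\log\rho,\gamma)$ has density proportional to $e^{-\Phi}W$.*

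*Proof.* By scaling, take $\omega=1$. Then $\mathbf y=\bar{\mathbf A}\mathbf b+\mathbf z$, with $\mathbf z\sim\mathcal N(0,\mathbf I)$ independent of $\bar{\mathbf A}$.

*Step 1: the density of the estimate.* We use the Kac–Rice argument, as in [15], [16], [20]. For fixed $\mathbf w\in\mathbb R^{\bar p}$, let
$$
\mathbf h=\mathbf w-\mathbf b,\quad J=1+\|\mathbf h\|^2,\quad 
\mathbf r=\mathbf y-\bar{\mathbf A}\mathbf w,\quad s=\|\mathbf r\|^2,\quad 
\mathbf u=\bar{\mathbf A}^{\mathrm T}\mathbf r/\sqrt s .
$$
Then $\mathbf r\sim\mathcal N(0,J\mathbf I)$. The matrix $\bar{\mathbf A}+\mathbf r\mathbf h^{\mathrm T}/J$ is independent of $\mathbf r$ and has i.i.d. $\mathcal N(0,\boldsymbol\Sigma)$ rows, where $\boldsymbol\Sigma=\mathbf I-\mathbf h\mathbf h^{\mathrm T}/J$. Consequently,
$$
s\sim J\chi_n^2,\qquad \mathbf u\mid s\sim\mathcal N(-\sqrt s\,\mathbf h/J,\boldsymbol\Sigma),\qquad 
\bar{\mathbf A}^{\mathrm T}\bar{\mathbf A}=\mathbf u\mathbf u^{\mathrm T}+\mathbf G^{\mathrm T}\mathbf G,
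$$
where $\mathbf G$ has $n-1$ i.i.d. $\mathcal N(0,\boldsymbol\Sigma)$ rows and is independent of $(s,\mathbf u)$. Since $\boldsymbol\Sigma^{-1}=\mathbf I+\mathbf h\mathbf h^{\mathrm T}$ and $\det\boldsymbol\Sigma=1/J$, the density of $(s,\mathbf u)$ is a constant, independent of $\mathbf w$, times
$$
J^{-(n-1)/2}s^{n/2-1}e^{-E/2},\qquad E=\|\mathbf u\|^2+(\mathbf u^{\mathrm T}\mathbf h+\sqrt s)^2 .
$$

Let $\mathbf M=\bar{\mathbf A}^{\mathrm T}\bar{\mathbf A}+\lambda\mathbf I$, so that $\mathbf M(\mathbf w-\hat{\mathbf w})=\lambda\mathbf w-\sqrt s\,\mathbf u$. Let $\hat s=\|\mathbf y-\bar{\mathbf A}\hat{\mathbf w}\|^2$, which is almost surely positive. Take a continuous, compactly supported $\psi$ on $\mathbb R^{\bar p}\times(0,\infty)$, and a probability density $k_\epsilon$ supported in the ball of radius $\epsilon$ about zero. A linear substitution and bounded convergence give
$$
\mathbb E\,\psi(\hat{\mathbf w},\hat s)=\lim_{\epsilon\to0}\int\mathbb E\big[\psi(\mathbf w,s)\,k_\epsilon(\lambda\mathbf w-\sqrt s\,\mathbf u)\det\mathbf M\big]\,\mathrm d\mathbf w .
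$$
Both the density of $(s,\mathbf u)$ and $\mathbb E[\det\mathbf M\mid s,\mathbf u]$ are continuous in $(\mathbf w,s,\mathbf u)$, and the integration is over a compact set. Passing to the limit, $(\hat{\mathbf w},\hat s)$ has density proportional to
$$
J^{-(n-1)/2}s^{(n-\bar p)/2-1}e^{-E/2}\;\mathbb E\det(\lambda\mathbf I+\mathbf u\mathbf u^{\mathrm T}+\mathbf G^{\mathrm T}\mathbf G),\tag{12}
$$
where from now on $\mathbf u=\lambda\mathbf w/\sqrt s$.

*Step 2: the determinant.* For a fixed matrix $\mathbf X$ and $\mathbf g\sim\mathcal N(0,\boldsymbol\Sigma)$, the rank-one determinant formula gives
$$
\mathbb E\det(\mathbf X+\theta\boldsymbol\Sigma+\mathbf g\mathbf g^{\mathrm T})=(1+\partial_\theta)\det(\mathbf X+\theta\boldsymbol\Sigma),
$$
an identity used in [21]. Iterating over the rows of $\mathbf G$, the expectation in (12) equals $\mathcal L\det(\lambda\mathbf I+\mathbf u\mathbf u^{\mathrm T}+\theta\boldsymbol\Sigma)$.

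This matrix is a rank-two perturbation of $(\lambda+\theta)\mathbf I$. With $V=\|\mathbf u\|^2+(\mathbf u^{\mathrm T}\mathbf h)^2$, its determinant is
$$
(\lambda+\theta)^m\Big(\lambda+\frac\theta J\Big)+(\lambda+\theta)^{m-1}\Big(\lambda\|\mathbf u\|^2+\frac{\theta V}J\Big).
$$
Writing $c=c_{m-1}$, the expectation is therefore $P_mD$, where
$$
D=\lambda+\frac{c_m}J+\frac{\lambda\|\mathbf u\|^2+cV/J}{\lambda+c}.\tag{13}
$$

*Step 3: separation of variables.* Choose an orthonormal basis in which $\mathbf b=(\beta,\mathbf 0)$, and write $\mathbf w=(\beta-d,\mathbf w_\perp)$ with $\mathbf w_\perp\in\mathbb R^m$. Define $\kappa,q,\mu,\gamma$ by
$$
\|\mathbf w_\perp\|^2=(1+d^2)\kappa,\quad s=\lambda^2(1+d^2)q,\quad \mu=\kappa+\lambda q,\quad d=\frac{\beta+\gamma\sqrt q}{1+\mu}.
$$
Then $J=(1+d^2)(1+\kappa)$, $\beta-d=d\mu-\gamma\sqrt q$ and $\mathbf h^{\mathrm T}\mathbf w=\kappa-d^2\lambda q+d\gamma\sqrt q$. Substitution gives
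$$
\|\mathbf u\|^2=\frac\kappa q+\frac{(d\mu/\sqrt q-\gamma)^2}{1+d^2},\qquad 
V=\frac{\kappa(1+\kappa)}q+(d\lambda\sqrt q-\gamma)^2,\tag{14}
$$
$$
E=V+2\lambda\mathbf h^{\mathrm T}\mathbf w+s=\gamma^2+\frac{\kappa+\mu^2}q .
$$
After integrating over the direction of $\mathbf w_\perp$, the measure $\mathrm d\mathbf w\,\mathrm ds$ becomes a constant times
$$
\|\mathbf w_\perp\|^m\,s\,\frac{\sqrt q}{1+\mu}\;\mathrm d\log\kappa\;\mathrm d\log q\;\mathrm d\gamma .
$$
On multiplying by (12), the powers of $1+d^2$ outside $D$ cancel. The density of $(\log\kappa,\log q,\gamma)$ is thus proportional to
$$
\Big(\frac q{1+\kappa}\Big)^{n/2}\Big(\frac\kappa q\Big)^{m/2}e^{-E/2}\,\frac{\sqrt{1+\kappa}}{1+\mu}\,D .\tag{15}
$$

Now set $\tau=\lambda\mu$ and $\rho=(1+\mu)\kappa/q$. This is a bijection of $(0,\infty)^2$ onto itself, with
$$
\kappa=\frac{\tau\rho}{\lambda S},\quad q=\frac{\tau T}{\lambda^2S},\quad 
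1+\kappa=\frac{TR}{\lambda S},\quad \frac\kappa q=\frac{\lambda\rho}T,\quad \frac q{1+\kappa}=\frac\tau{\lambda R}.
$$
It preserves volume in logarithmic coordinates, because
$$
\det\frac{\partial(\log\kappa,\log(\kappa/q))}{\partial(\log\tau,\log\rho)}
=\det\begin{pmatrix}R/S&T/S\\-\tau/T&1\end{pmatrix}=1 .
$$
Moreover, $E=\gamma^2+\tau+\rho$, $d=\bar d+\gamma\sqrt{\tau/(TS)}$ and $J=\mathcal J$. Hence (15) is proportional to $e^{-\Phi}\sqrt{R/(TS)}\,D$.

*Step 4: the weight.* By (13) and (14),
$$
\begin{aligned}
\frac{(1+d^2)D}\lambda={}&1+d^2+\frac{c_mS}{TR}
+\frac1{\lambda+c}\Big[(1+d^2)\frac{\lambda\rho}T+\Big(d\sqrt{\tfrac{\tau S}T}-\gamma\Big)^2\Big]\\
&+\frac c{\lambda+c}\Big[\frac\rho T+\frac S{TR}\Big(d\sqrt{\tfrac{\tau T}S}-\gamma\Big)^2\Big].
\end{aligned}
$$
View the right side as a polynomial in $(d,\gamma)$, and put $Q=S(R+c)/(R(\lambda+c))$. The constant term is $S(R+c_m)/(TR)$. Using $\lambda\rho+\tau S=T(\tau+\rho)$, the coefficients of $d^2$, $d\gamma$ and $\gamma^2$ are respectively
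$$
Q,\qquad -2Q\sqrt{\frac\tau{TS}},\qquad \frac{Q\tau}{TS}+\frac1T .
$$
Completing the square gives
$$
\frac{(1+d^2)D}\lambda=\frac{S(R+c_m)}{TR}+\frac{\gamma^2}T+Q\bar d^{\,2}=\frac S{TR}\big(B_1+\bar d^{\,2}B_2\big).
$$
Thus $\sqrt{R/(TS)}\,D=\lambda W$, as required. ∎

#### 4) The upper bound

We treat (3) and (6) together. Let either
$$
\Lambda(t)=2+t+1/\delta,\qquad\text{or}\qquad \Lambda(t)=(2+t)e^{t/\Delta}\ \text{ with }\Delta\ge4 .
$$
In both cases $\Lambda(t)\ge\max(2+t,1/\Delta)$ and $\Lambda(t+1)\le3\Lambda(t)$. Below, $C$ denotes an absolute constant that may increase from line to line. We write $X\approx Y$ if $\Lambda(t)^{-C}\le X/Y\le\Lambda(t)^C$.

On $\{\Phi\le t\}$, Lemmas 1 and 2 give $R\approx R_0$ and $T\approx\lambda+c_m\approx\lambda+c_{m-1}\approx T_0$. The quantity $S$ lies between $\max(R,T)$ and twice this maximum. The same holds for $R+c_k$ with $\max(R,\lambda+c_k)$. Also $0\le\gamma^2R/S\le2t\le\Delta\Lambda(t)^3$. Hence
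$$
S\approx B_1\approx B_2\approx\Delta .
$$
Since $|d-\bar d|\le\omega|\gamma|/\sqrt S$, the triangle inequality in $\mathbb R^2$ gives
$$
\Big(1+\frac{|\gamma|}{\sqrt S}\Big)^{-2}\le\frac{\omega^2+d^2}{\omega^2+\bar d^{\,2}}\le\Big(1+\frac{|\gamma|}{\sqrt S}\Big)^2 .\tag{16}
$$
With $W_0=\sqrt{\Delta^3/(R_0T_0^3)}$, we conclude from (11) that
$$
W\approx W_0\quad\text{on }\{\Phi\le t\}.\tag{17}
$$

We now work in the coordinates $\xi\in\mathbb R^3$. Let $\nu=\max(\nu_1,\nu_2)$. By (9), $\nu\le\Lambda(0)^C$, and $\{\Phi\le t\}$ has volume at most $\Lambda(t)^C$. Also by (9), each partial derivative of $\log(1+\Phi)$ is at most $1+2\nu$ in absolute value. With $\epsilon_t=[3(1+2\nu)(2+t)]^{-1}$, it follows that
$$
\Phi(\xi)\le t\ \text{ and }\ \|\xi'-\xi\|_\infty\le\epsilon_t\quad\Longrightarrow\quad\Phi(\xi')\le t+1 .\tag{18}
$$

Splitting $\{\Phi\ge t\}$ into the shells $\{t+j\le\Phi<t+j+1\}$ gives
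$$
\int_{\Phi\ge t}e^{-\Phi}\frac W{W_0}\,\mathrm d\xi\le\sum_{j\ge0}e^{-t-j}\Lambda(t+j+1)^{C_1}\le e^{-t}\Lambda(t)^C,\tag{19}
$$
where $C_1$ is absolute. For the first choice of $\Lambda$, the last step uses $\Lambda(t+j+1)\le(j+2)\Lambda(t)$. The second choice has an additional factor $e^{(j+1)/\Delta}$, and the series is uniformly bounded once $\Delta\ge2C_1$, which we now require.

Let $Z=\int e^{-\Phi}(W/W_0)\,\mathrm d\xi$. Taking $t=0$ in (19) bounds $Z$ from above. Integrating over $\|\xi\|_\infty\le\epsilon_0$ and using (17) and (18) bounds it from below. Thus
$$
\Lambda(0)^{-C}\le Z\le\Lambda(0)^C.\tag{20}
$$

These estimates are deterministic. They dominate $e^{-\Phi}W$ by an integrable function that does not depend on $(\beta,\omega)$. Writing $\mathbf y=\bar{\mathbf A}\mathbf b+\omega\mathbf z$ and letting $\omega\downarrow0$, dominated convergence therefore extends Lemma 3 to $\omega=0<\beta$.

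On $\{\Phi\le t\}$ we have $L(t)\le\mathcal J\le U(t)$. Lemma 3, (19) and (20) now give (4).

#### 5) The lower bound

We construct a box of volume at least $\Lambda(t)^{-C}$ on which $\Phi\le t+1$ and $\mathcal J>U(t)$.

Let $\xi^\circ$ maximize $\mathcal J$ on $\{\Phi\le t\}$, and mark values at this point by $\circ$. Replacing $\gamma$ by $|\gamma|$ preserves $\Phi$ and does not decrease $\mathcal J$, so we may take $0\le\gamma^\circ\le\sqrt{2t}$. In terms of $\eta=\gamma\sqrt{\tau T/S}$ and $H=(\lambda\beta+\omega\eta)^2$,
$$
\mathcal J=\frac{\rho+\lambda}{\rho+T}\cdot\frac{\omega^2T^2+H}{\lambda T}.
$$
As a function of $(T,\rho,\eta)$, this is strictly increasing in $\rho$ and nondecreasing in $\eta\ge0$. Its derivative in $T$ has the sign of $\omega^2\rho-2H/T-H\rho/T^2$, which is nondecreasing in $T$. There is thus a direction $\varsigma\in\{-1,1\}$ in which $T$ can move from $T^\circ$ by any admissible amount without decreasing $\mathcal J(T,\rho^\circ,\eta^\circ)$. Changing first $T$, then $\eta$ and then $\rho$, we obtain
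$$
\mathcal J>U(t)\quad\text{whenever}\quad\varsigma(T-T^\circ)\ge0,\quad \eta\ge\eta^\circ,\quad \rho>\rho^\circ.\tag{21}
$$

Put $\epsilon'=\epsilon_t/[8(1+\nu)(1+t)]$ and consider the box
$$
0<\varsigma(\xi_1-\xi_1^\circ)<\epsilon',\qquad 0<\xi_2-\xi_2^\circ<\epsilon',\qquad \epsilon_t/2<\gamma-\gamma^\circ<\epsilon_t .
$$
The derivatives of $\log\sqrt{\tau T/S}$ with respect to $\log\tau$ and $\log\rho$ are at most one in absolute value. On the box, $\sqrt{\tau T/S}$ is therefore at least $e^{-2\nu\epsilon'}$ times its value at $\xi^\circ$. Moreover,
$$
\gamma^\circ(e^{2\nu\epsilon'}-1)\le4\nu\epsilon'(1+t)\le\epsilon_t/2 .
$$
Hence $\eta\ge\eta^\circ$, and (21) applies throughout the box. By (18), $\Phi\le t+1$ there as well. Lemma 3, (17) and (20) give
$$
\mathbb P\big(J_y>U(t)\big)\ge\frac{\epsilon'^2\epsilon_t}{2}\cdot\frac{e^{-t-1}\Lambda(t+1)^{-C}}Z\ge e^{-t}\Lambda(t)^{-C'}
$$
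for an absolute constant $C'$. This is (5), and Theorem 1 follows. ∎

### B. Proof of Corollary 1

(a) On $\{\Phi\le t\}$, (10) shows that $\log T$ and $\log R$ are within $\ell$ of $\log T_0$ and $\log R_0$. With respect to these two variables, $\log(TR/S)$ has gradient $(\rho/S,\tau/S)$, whose entries sum to at most one. The gradient of $\log S$ is $(T/S,R/S)$, whose entries sum to at most two.

Thus $TR/S$ is within a factor $e^\ell$ of its value at the minimizer, $\omega^2+\bar d^{\,2}$ is within a factor $e^{2\ell}$, and $S\ge\Delta e^{-2\ell}$. The last bound gives $1+|\gamma|/\sqrt S\le1+\ell e^\ell\le e^{2\ell}$, so (16) contributes a factor of at most $e^{4\ell}$. Multiplying the three factors proves (a).

(b) Multiplying $n,m,\lambda,\tau,\rho,\gamma^2$ by $j$ leaves $\mathcal J$ unchanged and multiplies $\Phi$ and $\delta$ by $j$. Hence $U(jt)=U_1(t)$, and Theorem 1 with (3) gives the claim.

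(c) We may rewrite (1) as
$$
\mathcal J=\omega^2+\frac{\omega^2\tau\rho}{\lambda S}+\Big(\beta\sqrt{\frac{\lambda R}{TS}}+\frac{\omega\gamma}S\sqrt{\frac{\tau R}\lambda}\Big)^2 .
$$
Let $Y=\tau+\rho+\gamma^2$. Since $\tau\rho/S\le(\tau+\rho)/4$, $\tau R\le S^2/4$ and $\lambda R\le TS$,
$$
\mathcal J\le\frac{\omega^2Y}{4\lambda}+O(1+\sqrt Y).
$$
Both $R/\tau$ and $T/\rho$ are at least $\lambda/Y$, so $2\Phi\ge Y-O(\log(2+Y))$. It follows that $\limsup_{t\to\infty} U(t)/t\le\omega^2/(2\lambda)$.

Conversely, along $\tau=\rho\to\infty$ with $\gamma=0$, we have $\Phi=\tau+O(1)$ and $\mathcal J=\omega^2\tau/(2\lambda)+O(1)$. Hence $U(t)/t\to\omega^2/(2\lambda)$. Theorem 1 gives $\log\mathbb P(J_y>U(t))=-t+O(\log t)$, and monotonicity of the tail proves (c). ∎

### C. Proof of Theorem 2

Put $\mu=\tau/\lambda$, $\mu_0=\tau_0/\lambda$ and $\alpha=\lambda/T_0=1/(1+\mu_0)$. The first two identities in (7) read
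$$
\mu_0R_0=n,\qquad R_0=\lambda+m\alpha .
$$
They determine the positive pair $(\mu_0,R_0)$ uniquely, since $\lambda\mu+m\mu/(1+\mu)$ is increasing in $\mu$. With $m'=m-k$ we have $\lambda'+m'\alpha=\lambda+m\alpha$. The two problems therefore share the same $\mu_0$, $R_0$ and $\alpha$.

Use $(\mu,R,\gamma)$ as coordinates in each problem. The new domain, where $R>\lambda'$, is contained in the original one. With $\chi(z)=z-\log(1+z)\ge0$, (2) becomes
$$
\begin{aligned}
2\Phi={}&\gamma^2+R_0(\mu-\mu_0)+\Big(1-\frac1\alpha\Big)(R-R_0)+n\log\frac{R\mu_0}{R_0\mu}\\
&-m\,\chi\big(\alpha(\mu-\mu_0)\big)+m\,\chi\Big(\frac{R-R_0}{m\alpha}\Big).
\end{aligned}
$$
The first line is common to the two problems. Both terms on the second line are nonincreasing in $m$. For the last term, this follows because $\chi$ is convex with $\chi(0)=0$. Hence the function $\Phi'$ of the new problem satisfies $\Phi'\ge\Phi$ on its domain.

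In the same coordinates,
$$
\mathcal J=\frac{(1+\mu)R}{R+\lambda\mu}\left[\omega^2+\Big(\frac\beta{1+\mu}+\omega\gamma\sqrt{\frac\mu{(1+\mu)(R+\lambda\mu)}}\Big)^2\right],
$$
which is strictly decreasing in $\lambda$ when $\gamma\ge0$. Take a maximizer of $\mathcal J'$ on $\{\Phi'\le t\}$ with $\gamma\ge0$. At this point $\Phi\le t$, so $U'(t)=\mathcal J'<\mathcal J\le U(t)$.

Finally, $\delta=\min(\lambda/\alpha,R_0)$ and $\Delta=R_0+\lambda\mu_0$ do not decrease under the exchange. The factor $K$ of the original problem is therefore valid for both problems, and Theorem 1 gives
$$
\mathbb P\big(J_y'>U(t)\big)\le K(t)e^{-t}\le K(t)^2\,\mathbb P\big(J_y>U(t)\big).\qquad∎
$$
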